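\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{On the Gap between Linear and Nonlinear Solutions of Generalized Combination Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the alphabet of a generalized combination network can be if linearity is not required. Consider a non-trivial such network in which each receiver has $\eps\geq1$ direct links and more incoming links than there are messages, and let only the number $r$ of middle nodes grow. Scalar-linear solutions need $\Theta(\log r)$ bits per link, and vector-linear ones need $\Theta(\sqrt{\log r})$. We prove that the nonlinear optimum is $\frac1\eps(\log\log r-\log\log\log r)+O(1)$ bits. If the middle layer is fed by polynomials of degree at most $d$, where $1\leq d\leq\log\log r$, the optimum is $\Theta(d(\log r)^{1/(d+1)})$ bits, and an explicit code attains this order. Here the direct links are unrestricted. They can be made linear, non-explicitly, when receivers have more than twice as many incoming links as there are messages. All other non-trivial generalized combination networks need $\Theta(\log r)$ bits, even with nonlinear codes.
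\end{abstract}

\section{Introduction}

Linear codes achieve the multicast capacity of every network once the alphabet is large enough~\cite{ACLY00,LYC03}. How large it must be depends on the class of codes. Etzion and Wachter-Zeh~\cite{EW18} introduced the generalized combination networks to separate two classes, the scalar-linear and the vector-linear codes.

Liu, Wei, Puchinger, Wachter-Zeh and Schwartz~\cite{Liu20,Liu21} fixed all parameters of such a network except the number $r$ of middle nodes, and counted the bits per link. Suppose that the receivers have direct links from the source, and more incoming links than there are messages. Their bounds then give $\Theta(\log r)$ bits for scalar-linear codes and $\Theta(\sqrt{\log r})$ bits for vector-linear codes. Further bounds for linear solutions appear in~\cite{EZ19,Qian22,ZF26}.

Much less is known without linearity. Nonlinear solutions that come from Hamming-metric codes are discussed in~\cite{RA06,EZ19}, and networks on which they beat scalar-linear codes over small alphabets are given in~\cite{LL04,DFZ04}. A vector-linear solution over an alphabet of size $Q$ is itself a nonlinear scalar solution. As noted in~\cite{EW18}, it can therefore separate nonlinear from scalar-linear codes, the latter needing a field of size $2^{\Theta(\log^2Q)}$. We are not aware of any work asking whether $\sqrt{\log r}$ bits are required by these networks or only by linearity.

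We answer this question. Under the two assumptions above, our contributions are as follows.
\begin{itemize}
\item We determine the optimal number of bits per link up to an additive constant (Theorem~\ref{thm:main}). It has order $\log\log r$. Vector-linear solutions thus need exponentially more bits than nonlinear ones, already for three messages.
\item We show that $\sqrt{\log r}$ is the first level of a hierarchy. Feeding the middle layer with polynomials of degree $d\leq\log\log r$ costs $\Theta(d(\log r)^{1/(d+1)})$ bits (Theorem~\ref{thm:hier}). The direct links are unrestricted, but may be linear if the receivers have enough incoming links.
\item We attain every level with one explicit construction (Theorem~\ref{thm:explicit}). For $d=1$ it supports $2^{\Omega(t^2)}$ middle nodes with $t$ bits per link. This includes the parameters for which~\cite{Liu20} reaches that order only through the Lov\'asz Local Lemma.
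\end{itemize}
If either assumption fails, nonlinearity saves at most a constant factor in bits (Theorem~\ref{thm:rigid}).

Our starting point is that a solution is a code that is list decodable from all but a constant number of erasures. Guruswami~\cite{Gur03} showed that binary linear codes need exponentially longer lists than nonlinear ones in erasure decoding, and~\cite{BDT20} gives explicit nonlinear codes for a growing number of unerased symbols. Theorem~\ref{thm:main} rests on the same phenomenon and uses classical tools, which we credit as they appear. The main new arguments are Lemmas~\ref{lem:finite} and~\ref{lem:pairs}, which give the hierarchy.

Section~\ref{sec:pre} fixes the model. Sections~\ref{sec:ub} and~\ref{sec:lb} bound the number of middle nodes from above and from below. Section~\ref{sec:gap} derives the alphabet sizes, and Section~\ref{sec:disc} lists what remains open.

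\section{Preliminaries}\label{sec:pre}

Logarithms are to base $2$. We write $[n]\triangleq\{1,\dots,n\}$ and $\binom{k}{\leq d}\triangleq\sum_{i=0}^d\binom ki$.

\subsection{The Generalized Combination Network}

In the network $\cN=(\eps,\ell)$-$\cN_{h,r,\alpha\ell+\eps}$, a source holds $h$ messages and has $\ell\geq1$ links to each of $r$ middle nodes. Every set of $\alpha\geq2$ middle nodes has its own receiver, which demands all messages. It gets $\ell$ links from each node of the set and $\eps\geq0$ direct links from the source.

We always assume that $r\geq\alpha$ and
\[
\ell+\eps<h\leq\alpha\ell+\eps,
\]
since otherwise the network is trivial or unsolvable~\cite{EW18}. The \emph{slack} of the network is
\[
\Delta\triangleq\alpha\ell+\eps-h\geq0 .
\]
Constants in asymptotic notation depend only on $\alpha,\ell,\eps,h$.

\subsection{Solutions and Alphabet Sizes}

Each message, and the content of each link, is one symbol of an alphabet $\Sigma$ of size $Q\geq2$. A \emph{solution} assigns functions to the links so that every receiver decodes without error. Let $f_i\colon\Sigma^h\to\Sigma^\ell$ be the map that the source uses for the $i$th middle node. We call $f_1,\dots,f_r$ the \emph{encoders}.

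A \emph{$(q,t)$-solution of degree $d$} has $\Sigma=\F_q^t$, and each of the $\ell t$ coordinates of each encoder is a polynomial over $\F_q$ of total degree at most $d$ in the $ht$ message coordinates. No condition is placed on the direct links. Define
\begin{align*}
q_*(\cN)&\triangleq\min\{Q:\text{$\cN$ has a solution with $|\Sigma|=Q$}\},\\
q_d(\cN)&\triangleq\min\{q^t:\text{$\cN$ has a $(q,t)$-solution of degree $d$}\}.
\end{align*}
As in~\cite{Liu20}, $q_s(\cN)$ and $q_v(\cN)$ are the smallest alphabet sizes of scalar-linear and vector-linear solutions.

\subsection{Solutions as List-Decodable Codes}

A \emph{fiber} of a map is the preimage of a point.

\begin{lemma}\label{lem:list}
Maps $f_1,\dots,f_r$ are the encoders of a solution if and only if, for all $i_1<\dots<i_\alpha$, every fiber of $(f_{i_1},\dots,f_{i_\alpha})$ has at most $Q^\eps$ elements.
\end{lemma}
\begin{IEEEproof}
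A receiver can distinguish the elements of one fiber only by its direct links, which take at most $Q^\eps$ values. Conversely, let the middle nodes forward their inputs, and let the direct links carry the position of the message vector within its fiber.
\end{IEEEproof}

For $d=1$ the constant terms may be dropped. The non-empty fibers are then cosets of a subspace of dimension at most $\eps t$, so linear direct links suffice. Hence $q_1(\cN)=q_v(\cN)$, and
\[
q_s\geq q_v=q_1\geq q_2\geq\dots\geq q_* .
\]

\section{Upper Bounds on the Middle Layer}\label{sec:ub}

The first bound applies to every solution. Its proof is the double counting of K\H{o}v\'ari, S\'os and Tur\'an~\cite{KST54}.

\begin{theorem}\label{thm:kst}
If $\cN$ has a solution over an alphabet of size $Q$, then, with $L\triangleq Q^\eps$ and $w\triangleq Q^{h-\ell}$,
\[
r\leq(\alpha-1)Q^{\ell L}e^{L(L+1)/w}\leq(\alpha-1)(eQ^\ell)^L .
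\]
\end{theorem}
\begin{IEEEproof}
Note that $w\geq2L\geq L+1$. The $Q^\ell$ fibers of $f_i$ have average size $w$. By convexity, $f_i$ is constant on at least $Q^\ell\binom{w}{L+1}$ subsets of $\Sigma^h$ of size $L+1$. By Lemma~\ref{lem:list}, at most $\alpha-1$ encoders are constant on any one such subset. Therefore
\[
\frac r{\alpha-1}\leq\frac{\binom{Q^h}{L+1}}{Q^\ell\binom w{L+1}}=\prod_{j=1}^L\frac{Q^h-j}{w-j}.
\]
Since $j/w\leq1/2$, the $j$th factor is at most $Q^\ell/(1-j/w)\leq Q^\ell e^{2j/w}$.
\end{IEEEproof}

Without slack, the encoders form an orthogonal array, and Rao's argument~\cite{Rao47} gives a much smaller bound.

\begin{theorem}\label{thm:rao}
If $\Delta=0$ and $\cN$ has a solution over an alphabet of size $Q$, then $r\leq\alpha Q^{\ell+\eps}$.
\end{theorem}
\begin{IEEEproof}
Any $\alpha$ encoders split $Q^{\alpha\ell+\eps}$ points into $Q^{\alpha\ell}$ fibers of size at most $Q^\eps$. So all these fibers have size exactly $Q^\eps$.

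Let $Z$ be a fiber of $(f_1,\dots,f_{\alpha-2})$, with $Z=\Sigma^h$ if $\alpha=2$. Then $|Z|=Q^{2\ell+\eps}$, and the other encoders are uniform and pairwise independent on $Z$. For each of them, consider the real functions on $Z$ that have mean zero and depend only on that encoder. These spaces have dimension $Q^\ell-1$ and are mutually orthogonal. Thus
\[
r-\alpha+2\leq\frac{Q^{2\ell+\eps}}{Q^\ell-1}\leq2Q^{\ell+\eps},
\]
which implies the claim.
\end{IEEEproof}

\begin{theorem}\label{thm:count}
If $\cN$ has a $(q,t)$-solution of degree $d$, then
\[
r\leq(\alpha-1)\,q^{\ell t\binom{ht+d}{d}} .
\]
\end{theorem}
\begin{IEEEproof}
There are at most $q^{\ell t\binom{ht+d}d}$ possible encoders. Each has a fiber of size at least $Q^{h-\ell}>Q^\eps$, so none is used $\alpha$ times.
\end{IEEEproof}

\begin{remark}
Linear codes over rings or modules also need $\Omega(\sqrt{\log r})$ bits. Their encoders are homomorphisms of abelian groups $\Sigma^h\to\Sigma^\ell$. The group $\Sigma^h$ is generated by at most $h\log Q$ elements, so the same proof gives $r\leq(\alpha-1)Q^{\ell h\log Q}$.
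\end{remark}

\section{Lower Bounds on the Middle Layer}\label{sec:lb}

Deleting middle nodes and their receivers preserves a solution, so each construction below also serves all smaller $r$. The first two constructions have no degree constraint, and the last two do.

\subsection{A Lower Bound by Random Encoders}

We follow the proof of~\cite[Thm.~4]{Liu20}, with random functions, as in~\cite{Gur03}, in place of random matrices.

\begin{theorem}\label{thm:lll}
If $2e\,r^{\alpha-1}\leq Q^{-h}(Q^\Delta/e)^{Q^\eps}$, then $\cN$ has a solution over an alphabet of size $Q$.
\end{theorem}
\begin{IEEEproof}
Choose the encoders uniformly and independently, and put $L=Q^\eps$. A receiver fails if its $\alpha$ encoders are all constant on some set of size $L+1$. This event has probability
\[
p\leq\binom{Q^h}{L+1}Q^{-\alpha\ell L}\leq Q^h\Big(\frac{eQ^h}{LQ^{\alpha\ell}}\Big)^L=Q^h\Big(\frac e{Q^\Delta}\Big)^L .
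\]
It is mutually independent of the failures of all receivers that share no middle node with it. If $D$ other receivers do share one, then $D+1\leq\alpha\binom{r-1}{\alpha-1}\leq2r^{\alpha-1}$. Hence $ep(D+1)\leq1$. By the Lov\'asz Local Lemma~\cite[Ch.~5]{AS}, with positive probability no receiver fails.
\end{IEEEproof}

\subsection{A Lower Bound by Lifted Codes}

In~\cite{EW18,Liu20}, linear solutions are obtained by lifting rank-metric codes. The nonlinear counterpart lifts Hamming-metric codes. For Reed--Solomon codes this is the standard incidence structure of points and graphs of polynomials, known from the Zarankiewicz problem (see~\cite{AMMV12,Con20}).

\begin{lemma}\label{lem:lift}
Let $C\subseteq\F_M^w$ be a linear code of dimension $\kappa$ that contains the all-one word $\mathbf1$, and whose non-zero words have at most $Q^\eps$ zeros. If $M\leq Q^\ell$ and $Mw\geq Q^h$, then $\cN$ is solvable over an alphabet of size $Q$ for $r\leq(\alpha-1)M^{\kappa-1}$.
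\end{lemma}
\begin{IEEEproof}
Identify $\Sigma^h$ with a subset of $[w]\times\F_M$, and $\F_M$ with a subset of $\Sigma^\ell$. Write $C=C_0\oplus\langle\mathbf1\rangle$. For each $c\in C_0$, give the encoder $(j,y)\mapsto y+c_j$ to $\alpha-1$ middle nodes.

Every receiver sees two distinct words $c,c'\in C_0$, and so learns $z=c_j-c'_j$. The codeword $c-c'-z\mathbf1$ is non-zero, which leaves at most $Q^\eps$ candidates for $j$. Each candidate determines $y$, and Lemma~\ref{lem:list} applies.
\end{IEEEproof}

\begin{theorem}\label{thm:lift}
Let $\eps\geq1$. Then $\cN$ is solvable over an alphabet of size $Q$
\begin{enumerate}
\item[(i)] for $r=(\alpha-1)Q^{\ell Q^\eps}$, if $h\leq2\ell$ and $Q$ is a prime power;
\item[(ii)] for some $r=Q^{(\ell-o(1))Q^\eps}$ as $Q\to\infty$, if $h<\frac32\ell+\eps$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $L=Q^\eps$. For (i), apply Lemma~\ref{lem:lift} to a Reed--Solomon code over $\F_{Q^\ell}$ of length $Q^{h-\ell}$ and dimension $L+1$.

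For (ii) we use the following fact~\cite{Iha81,TVZ82}. For distinct primes $p,p'$, the modular curve $X_0(p')$ over $\F_{p^2}$ has genus $g\leq(p'+1)/12$ and at least $(p-1)(p'+1)/12$ rational points.

Let $Q$ be large. By Bertrand's postulate, choose a prime $p$ with $Q^\ell/4\leq p^2\leq Q^\ell$. Then choose a prime $p'\neq p$ in $[X,4X]$, where $X=\lceil24Q^h/(p^2(p-1))\rceil$. Put $M=p^2$ and $w=\lceil Q^h/M\rceil>L$. The curve has at least $2Q^h/M\geq w+1$ rational points, and
\[
g=O(Q^{h-3\ell/2}+1)=o(L).
\]
Take the functions that have a pole of order at most $L$ at one fixed rational point and no other pole. Evaluate them at $w$ other rational points. A non-zero such function has at most $L$ zeros, so by Riemann's inequality the code has dimension at least $L+1-g$. It contains $\mathbf1$, and Lemma~\ref{lem:lift} allows $r=M^{L-g}$.
\end{IEEEproof}

For example, $(1,2)$-$\cN_{4,r,5}$ is solvable with two bits per link for $r=65536$. By~\cite[Thm.~3]{Liu20}, a linear solution with at most two bits per link requires $r\leq6477$.

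\begin{corollary}
If $\eps\geq1$ and $\ell+2\eps<h\leq2\ell$, then as $Q\to\infty$ through prime powers, the largest $r$ for which $\cN$ is solvable over an alphabet of size $Q$ is $(\alpha-1+o(1))Q^{\ell Q^\eps}$.
\end{corollary}
\begin{IEEEproof}
Compare Theorem~\ref{thm:lift}(i) with Theorem~\ref{thm:kst}, in which now $L(L+1)/w\to0$.
\end{IEEEproof}

\subsection{An Explicit Lower Bound by Sums of Powers}

We now construct a large space of polynomials in $n$ variables, any $n$ independent members of which define a map with finite fibers. B\'ezout's theorem then bounds the fibers. Dvir and Lovett~\cite{DL12} used sums of powers in a related way to construct subspace evasive sets, and Conlon~\cite{Con20} obtained finite intersections from random polynomials. We need freedom in choosing the exponents, because their binary weights determine the degree over $\F_2$.

\begin{lemma}\label{lem:finite}
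Let $a_j(m)\leq A$ be positive integers, for $j\in[n]$ and $m\in[K]$, such that
\begin{enumerate}
\item[(i)] $a_j(m)$ is strictly increasing in $m$, for each $j$; and
\item[(ii)] $a_{j+1}(m)/a_j(m)$ is strictly increasing in $m$, for each $j<n$.
\end{enumerate}
For a field $F$ and $c\in F^K$, let
\[
P_c(x_1,\dots,x_n)\triangleq\sum_{m=1}^Kc_m\sum_{j=1}^nx_j^{a_j(m)} .
\]
If $c^{(1)},\dots,c^{(n)}\in F^K$ are linearly independent and $y\in F^n$, then the system $P_{c^{(i)}}(x)=y_i$, $i\in[n]$, has at most $A^n$ solutions.
\end{lemma}
\begin{IEEEproof}
By B\'ezout's theorem it suffices to show that there are finitely many solutions over the algebraic closure $\overline F$. The polynomial $P_c$ is linear in $c$. After row operations, we may therefore assume that the last non-zero entry of $c^{(i)}$ is in position $m_i$, where $m_1<\dots<m_n$.

Suppose that the solution set is infinite. Then it contains an irreducible curve over $\overline F$. The coordinate functions $\xi_1,\dots,\xi_n$ of this curve satisfy the system in its function field. One of them is non-constant, and so has a pole at some place, with valuation $\nu$. Let
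\[
J=\{j:\nu(\xi_j)<0\}\neq\emptyset,\qquad w_j=-\nu(\xi_j)\ \ (j\in J).
\]
Let $T_i$ be the set of $j\in J$ that maximize $a_j(m_i)w_j$.

We claim that $|T_i|\geq2$. In the $i$th equation, $y_i$ and the terms with $j\notin J$ have no pole. By (i), the terms with $j\in J$ and $m<m_i$ have poles of order below this maximum. If $|T_i|=1$, exactly one term has a pole of the largest order, and the equation cannot hold.

Next, let $j\in T_i$ and $j'\in T_{i+1}$. By maximality,
\[
\frac{a_j(m_i)}{a_{j'}(m_i)}\geq\frac{w_{j'}}{w_j}\geq\frac{a_j(m_{i+1})}{a_{j'}(m_{i+1})}.
\]
If $j>j'$, then $a_j(m)/a_{j'}(m)$ is a product of ratios from (ii) and is strictly increasing, a contradiction. So $j\leq j'$, and
\[
\min T_1<\max T_1\leq\min T_2<\max T_2\leq\dots<\max T_n .
\]
This chain contains $n+1$ distinct elements of $[n]$, which is impossible.
\end{IEEEproof}

For integers $k\geq d\geq1$, put $K(k,d)\triangleq k\binom k{\leq d-1}$. Since $k\binom k{d-1}\geq\binom kd\geq(k/d)^d$, we have
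\begin{equation}\label{eq:K}
k\cdot K(k,d)\geq(k/d)^{d+1}.
\end{equation}

\begin{theorem}\label{thm:explicit}
Let $\eps,\Delta,d\geq1$, let $n\triangleq h-\eps+1$, and let $k\geq\max\{n,d\}$ be an integer. If
\[
\log(r\ell)\leq(k/d)^{d+1},
\]
then $\cN$ has an explicit $(2,t)$-solution of degree $d$ with $t=n(n+2)k$.
\end{theorem}
\begin{IEEEproof}
The assumptions give $n\leq h$ and $n\leq\alpha\ell$. Let $\Sigma=F=\F_{2^t}$ and $K=K(k,d)$.

\emph{Exponents.} Consider the pairs of integers $(u,v)$ with $0\leq u<k$ and $0\leq v<2^k$, where $v$ has at most $d-1$ ones in binary. There are $K$ of them, and we order them lexicographically. For $j\in[n]$ set
\[
a_j(u,v)\triangleq2^{ju}\big(2^{k+n}+2^jv\big).
\]
The bracket is strictly increasing in $v$ and lies in $[2^{k+n},2^{k+n+1})$. This gives condition (i) of Lemma~\ref{lem:finite}. Further,
\[
\frac{a_{j+1}(u,v)}{a_j(u,v)}=2^u\Big(1+\frac{2^jv}{2^{k+n}+2^jv}\Big).
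\]
Here the bracket is strictly increasing in $v$ and lies in $[1,2)$, which gives (ii). All exponents are at most $A=2^{(n+2)k}$, and $A^n=2^t$.

Each exponent $a$ has at most $d$ ones in binary. So $x\mapsto x^a$ is a product of at most $d$ maps $x\mapsto x^{2^i}$, each of them $\F_2$-linear. Hence the coordinates of every $P_c$ have degree at most $d$ over $\F_2$.

\emph{Coefficients.} Since $K\geq k\geq n$, the integer $\sigma=\lfloor K/n\rfloor$ is at least $K/(2n)$. Let $E$ be the extension of $F$ of degree $\sigma$. For $\beta\in E$ let
\[
c(\beta)=(1,\beta,\dots,\beta^{n-1})\in E^n\cong F^{n\sigma}\subseteq F^K .
\]
Any $n$ of these vectors form a Vandermonde matrix. They are therefore independent over $E$, and hence over $F$. By~\eqref{eq:K}, $\log|E|=t\sigma\geq kK\geq\log(r\ell)$.

\emph{The code.} Give each of the $r\ell$ links into the middle layer its own $\beta\in E$, and let it carry $P_{c(\beta)}(x_1,\dots,x_n)$. A receiver sees $\alpha\ell\geq n$ of these values. By Lemma~\ref{lem:finite}, they leave at most $2^t$ candidates for $(x_1,\dots,x_n)$. There are $h-n=\eps-1$ further messages, so every fiber has at most $2^{\eps t}$ elements. Lemma~\ref{lem:list} completes the proof.
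\end{IEEEproof}

\subsection{A Lower Bound with Linear Direct Links}

The direct links in Theorem~\ref{thm:explicit} carry a position in a list, which may be a function of high degree. We show that with more slack they can be linear. We use the following known bound~\cite{KS05,BHL12}.

\begin{lemma}\label{lem:hilbert}
If $S\subseteq\F_2^m$ and $|S|\geq2^k$, then the restrictions to $S$ of the polynomials of degree at most $d$ form a space of dimension at least $\binom k{\leq d}$.
\end{lemma}

We need a version for pairs of points. A pair $\{x,x'\}$ of distinct points of $\F_2^m$ defines the linear functional $P\mapsto P(x)+P(x')$ on polynomials of degree at most $d$. The \emph{rank} of a set of pairs is the dimension of the span of their functionals.

\begin{lemma}\label{lem:pairs}
Let $k\geq d\geq1$. Any set of at least $2^{8k+1}$ pairs with distinct sums $x+x'$ has rank at least $K(k,d)$.
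\end{lemma}
\begin{IEEEproof}
Suppose first that some point lies in at least $2^{4k}$ pairs. Applying Lemma~\ref{lem:hilbert} to its partners gives rank at least $\binom{4k}{\leq d}-1$. This is at least $K(k,d)$, which counts those subsets of $[2k]$ that have exactly one element in $[k]$ and at most $d-1$ others.

Otherwise, a greedy choice gives $2^{4k}$ disjoint pairs. We prove by induction on $j$ that $N\geq2^{k+3j}$ disjoint pairs with distinct sums have rank at least $j\binom k{\leq d-1}$. The case $j=0$ is trivial, and $j=k$ gives the lemma.

Let $j\geq1$. A uniformly random linear form takes unbiased, pairwise independent values on the $N$ sums. Since $N>4$, Chebyshev's inequality gives a form $\lambda$ that takes each of the values $0,1$ on at least $N/4$ sums. After adding a constant to $\lambda$, we obtain two sets of pairs:
\begin{itemize}
\item a set $\cP_0$ of at least $N/8$ pairs with $\lambda=0$ at both points;
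\item a set $\cP_1$ of at least $N/4$ pairs with $\lambda=1$ at exactly one point.
\end{itemize}
The points with $\lambda=1$ in the pairs of $\cP_1$ are distinct, so they form a set $S$ with $|S|\geq2^k$.

Consider the polynomials $\lambda g$ with $\deg g\leq d-1$. The functionals of $\cP_0$ vanish on them, while those of $\cP_1$ return the values of $g$ on $S$. By Lemma~\ref{lem:hilbert}, the rank of $\cP_0\cup\cP_1$ exceeds that of $\cP_0$ by at least $\binom k{\leq d-1}$. Now apply the induction hypothesis to $\cP_0$.
\end{IEEEproof}

\begin{theorem}\label{thm:lindirect}
Let $\eps\geq1$, $\alpha\ell+\eps>2h$, and let $k\geq d\geq1$ be integers. If $\alpha\log r\leq(k/d)^{d+1}$, then $\cN$ has a $(2,8k+2)$-solution of degree $d$ in which the middle nodes forward and the direct links are linear.
\end{theorem}
\begin{IEEEproof}
Put $t=8k+2$ and $K=K(k,d)$. Choose all coordinates of all encoders as independent uniform polynomials of degree at most $d$ on $\F_2^{ht}$. Fix a receiver. Say that a pair \emph{collides} if each of the receiver's $\alpha$ encoders takes equal values on its two points. Let $D$ be the set of sums of colliding pairs.

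Let $Y$ count the ordered $K$-tuples of colliding pairs that have rank $K$. A fixed tuple of rank $K$ collides with probability $2^{-\alpha\ell tK}$, so
\[
\mathbb E[Y]\leq2^{(2h-\alpha\ell)tK}.
\]
Suppose that $|D|\geq2^{\eps t}$, and take $2^{\eps t}$ colliding pairs with distinct sums. By Lemma~\ref{lem:pairs}, a space of dimension less than $K$ contains the functionals of fewer than $2^{t-1}\leq2^{\eps t-1}$ of them. Choosing pairs one at a time gives $Y\geq2^{(\eps t-1)K}$. By Markov's inequality and~\eqref{eq:K},
\begin{align*}
\Pr\big(|D|\geq2^{\eps t}\big)&\leq2^{-((\alpha\ell+\eps-2h)t-1)K}\\
&\leq2^{-(t-1)K}\leq r^{-\alpha}.
\end{align*}

There are fewer than $r^\alpha$ receivers, so some choice of encoders has $|D|<2^{\eps t}$ at all of them. A uniformly random linear map $\F_2^{ht}\to\F_2^{\eps t}$ vanishes on a given element of $D$ with probability $2^{-\eps t}$. Each receiver thus has a linear map that vanishes nowhere on its set $D$. This map separates all colliding pairs, and we use it on the direct links.
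\end{IEEEproof}

\section{Bounds on the Alphabet Size Gap}\label{sec:gap}

We now fix $\alpha,\ell,\eps,h$ and let $r\to\infty$. If $q^\ell\geq r$, a Reed--Solomon code of length $r$ and dimension $\alpha$ over $\F_{q^\ell}$ delivers up to $\alpha\ell$ messages, and the direct links deliver the rest. Taking $q$ to be a power of $2$, we get
\begin{equation}\label{eq:scalar}
\log q_s(\cN)\leq\tfrac1\ell\log r+1 .
\end{equation}
With Theorem~\ref{thm:count} for $t=d=1$, this recovers $\log q_s(\cN)=\Theta(\log r)$.

\begin{theorem}\label{thm:main}
Let $\eps\geq1$ and $\Delta\geq1$. Then
\[
\frac\eps\ell-o(1)\leq q_*(\cN)^\eps\,\frac{\log\log r}{\log r}\leq\frac{(\alpha-1)\eps}{\Delta}+o(1).
\]
In particular,
\[
\log q_*(\cN)=\frac{\log\log r-\log\log\log r}{\eps}+O(1).
\]
If $h\leq2\ell$ or $h<\frac32\ell+\eps$, then
\[
q_*(\cN)=(1+o(1))\Big(\frac{\eps\log r}{\ell\log\log r}\Big)^{1/\eps}.
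\]
\end{theorem}
\begin{IEEEproof}
For $c>0$ let $Q_c=\big(\frac{\eps\log r}{c\log\log r}\big)^{1/\eps}$. Since $\eps\log Q_c=(1+o(1))\log\log r$, we have
\[
c\,Q_c^\eps\log Q_c=(1+o(1))\log r .
\]
Fix $0<\eta<1$. By Theorem~\ref{thm:kst}, a solution with $Q\leq(1-\eta)Q_\ell$ would imply $\log r\leq((1-\eta)^\eps+o(1))\log r$. This is false for large $r$, which proves the lower bound.

Theorem~\ref{thm:lll} supports $Q^{(c-o(1))Q^\eps}$ middle nodes with $c=\Delta/(\alpha-1)$. In the two special ranges, Theorem~\ref{thm:lift} does the same with $c=\ell$, at least for prime $Q$. For large $r$, the prime number theorem gives a prime $Q$ between $(1+\eta)Q_c$ and $(1+2\eta)Q_c$. This alphabet supports at least $r$ middle nodes. Finally, let $\eta\to0$.
\end{IEEEproof}

\begin{theorem}\label{thm:hier}
Let $\eps\geq1$ and $\Delta\geq1$. Uniformly for $1\leq d\leq\log\log r$,
\[
\log q_d(\cN)=\Theta\big(d\,(\log r)^{1/(d+1)}\big),
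\]
and explicit solutions attain this order. If $\alpha\ell+\eps>2h$, the order is also attained by solutions in which every link has degree at most $d$ and the direct links are linear.
\end{theorem}
\begin{IEEEproof}
For the upper bounds, apply Theorem~\ref{thm:explicit} with
\[
k=\max\big\{n,\lceil d(\log(r\ell))^{1/(d+1)}\rceil\big\},
\]
and Theorem~\ref{thm:lindirect} with $k=\lceil d(\alpha\log r)^{1/(d+1)}\rceil$.

For the lower bound, take a $(q,t)$-solution of degree $d$, and write $t\log q=\rho d$. Then $t\leq\rho d$. Theorem~\ref{thm:count} and $d\leq2^d$ give
\[
\log\frac r{\alpha-1}\leq\ell\rho d\,\big(e(h\rho+1)\big)^d\leq\ell\,\big(2e(h\rho+1)\big)^{d+1}.
\]
For large $r$, Theorem~\ref{thm:main} gives $\rho d\geq\frac1{2\eps}\log\log r\geq\frac d{2\eps}$. Hence $h\rho+1\leq(h+2\eps)\rho$, and
\[
\rho\geq\frac1{2e(h+2\eps)}\Big(\frac1\ell\log\frac r{\alpha-1}\Big)^{1/(d+1)}.
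\]
The right-hand side is $\Omega((\log r)^{1/(d+1)})$, with a constant independent of $d$.
\end{IEEEproof}

Taking $d=\lfloor\log\log r\rfloor$ gives an explicit solution with $O(\log\log r)$ bits per link. Taking $d=1$ and comparing with Theorem~\ref{thm:main} gives the cost of linearity.

\begin{corollary}\label{cor:gap}
Let $\eps\geq1$, $\Delta\geq1$ and $Q=q_*(\cN)$. Then
\[
q_s(\cN)=2^{\Theta(Q^\eps\log Q)},\qquad q_v(\cN)=2^{\Theta(\sqrt{Q^\eps\log Q})}.
\]
\end{corollary}

For every $h\geq3$, the corollary applies with $\ell=1$, $\alpha=3$ and $\eps=h-2$. It remains to treat the excluded parameters.

\begin{theorem}\label{thm:rigid}
If $\eps=0$ or $\Delta=0$, then $\log q_*(\cN)=\Theta(\log r)$. Moreover,
\[
\log q_s(\cN)-\log q_*(\cN)=O(1)
\]
if $\eps=0$, and also if $\Delta=0$ and $\alpha=2$.
\end{theorem}
\begin{IEEEproof}
If $\eps=0$, Theorem~\ref{thm:kst} gives $r\leq e(\alpha-1)q_*^\ell$, and both claims follow from~\eqref{eq:scalar}. If $\Delta=0$, Theorem~\ref{thm:rao} gives $r\leq\alpha q_*^{\ell+\eps}$, which together with~\eqref{eq:scalar} proves the first claim. If also $\alpha=2$, then a scalar-linear solution over $\F_q$ exists whenever $r\leq q^{\ell+\eps}$ \cite[Cor.~2]{Liu20}, which proves the second.
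\end{IEEEproof}

\begin{remark}
In~\cite[Cor.~3]{Liu20}, the scalar--vector gap is stated to be $\Omega(\log r)$ for all $\eps\geq1$. By Theorem~\ref{thm:rigid} it is bounded when $\alpha=2$ and $\Delta=0$, so that statement should be read with $\Delta\geq1$.
\end{remark}

\section{Discussion}\label{sec:disc}

Generalized combination networks fall into two classes. Without direct links or without slack, every solution needs a number of bits per link proportional to $\log r$. With both, vector-linear coding lowers this to $(\log r)^{1/2}$, quadratic encoders lower it to $(\log r)^{1/3}$, and each further degree lowers the exponent again, until the order $\log\log r$ is reached. In terms of the optimal alphabet size $Q$, scalar-linear solutions then need a field of size $2^{\Theta(Q^\eps\log Q)}$, compared with the separation $2^{\Theta(\log^2Q)}$ that vector codes provide.

We leave three questions open. First, outside the two special ranges of Theorem~\ref{thm:main}, our bounds on $q_*$ differ asymptotically by the factor $((\alpha-1)\ell/\Delta)^{1/\eps}$. This is one bit per link for $(1,1)$-$\cN_{3,r,4}$. Removing the factor is related to the unbalanced Zarankiewicz problem~\cite[Question~1.1]{Con20}. Second, we have not determined the leading constants in Theorem~\ref{thm:hier}. Third, when $h<\alpha\ell+\eps\leq2h$, we do not know whether the hierarchy persists if the direct links must also have degree at most $d$.

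\end{document}
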